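\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\bf\Large On feedback classification of exactly controllable\\[2mm] neutral type systems}
\end{center}
\begin{center}
Claude\\
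Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when two exactly controllable systems $\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu$
are related by a bounded change of state and a feedback. The systems have complex
coefficients, $n$ equations, $r$ independent inputs and square integrable delay kernels.
If all controllability indices of $(A_{-1},B)$ equal $\kappa\ge2$, a complete invariant
is a second list of $r$ integers with sum $n$. Every such list occurs, including lists
with negative entries. The system splits into single-input systems exactly when all
these integers equal $\kappa$, which is the generic case. If the controllability indices
are not all equal, the discontinuities of a certain part of the kernel are invariant,
every equivalence class is meagre, and no complete Borel invariant exists.
\end{abstract}

\section{Introduction}

Brunovsk\'y's theorem \cite{Br} (see also \cite{Wo}) says that a controllable
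finite-dimensional system is determined, up to feedback and changes of coordinates, by
its controllability indices. We look for its counterpart for the neutral type equation
\begin{equation}\label{sys}
\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu(t),\qquad
Lf=\int_{-1}^0\big[A_2(\theta)\dot f(\theta)+A_3(\theta)f(\theta)\big]\dd\theta .
\end{equation}
Here $A_{-1}\in\CC^{n\times n}$, the matrix $B\in\CC^{n\times r}$ has rank $r$, the
entries of $A_2,A_3$ lie in $L_2(-1,0)$, and $z_t(\theta)=z(t+\theta)$. The state space
is $X=H^1(-1,0;\CC^n)$. By the Riesz theorem, $L$ ranges over the space $\fL$ of all
bounded operators from $X$ to $\CC^n$.

Let $\mathcal R_T$ be the set of states reached from zero at time $T$ by $L_2$ controls.
The system is exactly controllable if $\mathcal R_T=X$ for some $T$. By the criterion of
Rabah, Sklyar and Barkhayev \cite{RS,RSB}, this happens if and only if the pair
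$(A_{-1},B)$ is controllable and
\begin{equation}\label{hautus}
\rank\big(\lambda I-\lambda\e^{-\lambda}A_{-1}-\widehat L(\lambda)\quad B\big)=n
\quad\text{for all }\lambda\in\CC,
\end{equation}
where $\widehat L(\lambda)c=L(\e^{\lambda\cdot}c)$. We always assume that the pair is
controllable and denote its controllability indices by $\kappa_1\ge\dots\ge\kappa_r\ge1$.
For a given pair, $\fL_c$ is the set of $L\in\fL$ satisfying (\ref{hautus}).

The proof in \cite{RSB} begins by splitting $(A_{-1},B)$ into $r$ single-input blocks with
a feedback $u=P\dot z(t-1)+v$. The blocks remain coupled through $L$, and this coupling is
then treated as a perturbation. Can the coupling be removed as well, if distributed feedback
and arbitrary bounded changes of state are allowed? If not, what part of $L$ survives?

We call two systems \emph{equivalent} if a bounded invertible operator $S$ between their
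state spaces maps trajectories onto trajectories. We call $S$ a \emph{feedback
transformation} if, in addition, the controls are related by
\begin{equation}\label{feedback}
\tilde u(t)=Gu(t)+P\dot z(t-1)+Fz_t ,
\end{equation}
with constant matrices $G,P$, $\det G\ne0$, and a bounded operator $F:X\to\CC^r$.
For $\tau>0$ and $\nu\in\ZZ$, let $\cM(\tau,\nu)$ be the system whose state at time $t$ is
the restriction to $(t-\tau,t)$ of an arbitrary scalar signal of Sobolev class $H^\nu$.
For $\nu\ge0$ this is a delay line of length $\tau$ followed by $\nu$ integrators.

If all $\kappa_i$ equal $1$, every $H^1$ function is a solution of (\ref{sys}), so the system
is the direct sum of $n$ copies of $\cM(1,1)$. The next two theorems cover all other pairs.

\begin{thm}\label{main1}
Let $\kappa_1=\dots=\kappa_r=\kappa\ge2$.
\begin{enumerate}
\item[\rm(a)] For every $L\in\fL_c$ there is a unique list of integers
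$\nu_1\ge\dots\ge\nu_r$ such that {\rm(\ref{sys})} is equivalent to
$\cM(\kappa,\nu_1)\oplus\dots\oplus\cM(\kappa,\nu_r)$. Its sum is $n$.
\item[\rm(b)] Two exactly controllable systems with these controllability indices are
equivalent if and only if their lists coincide. In that case they are related by a feedback
transformation.
\item[\rm(c)] For each such pair $(A_{-1},B)$, every nonincreasing list of $r$ integers with
sum $n$ occurs for some $L\in\fL_c$.
\item[\rm(d)] The operators $L\in\fL_c$ with $\nu_1=\dots=\nu_r=\kappa$ form an open dense
subset of $\fL$. They are precisely the $L\in\fL_c$ for which the system is equivalent to a
direct sum of exactly controllable single-input systems of the form {\rm(\ref{sys})}.
\end{enumerate}
\end{thm}

\begin{thm}\label{main2}
Let $\kappa_1>\kappa_r$. Then $\fL_c$ is a nonempty open subset of $\fL$, and the following
assertions hold.
\begin{enumerate}
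\item[\rm(a)] $\fL_c$ consists of continuum many equivalence classes, and each is meagre.
\item[\rm(b)] Suppose that a Borel map from $\fL_c$ to a separable metric space is invariant
under feedback transformations. Then it takes the same value on uncountably many pairwise
inequivalent systems.
\end{enumerate}
\end{thm}

Thus a classification by countably many Borel numerical invariants exists if and only if the
controllability indices are equal. In particular, none exists when $r$ does not divide $n$.
The obstruction is explicit: it is a matrix function formed from $A_2$ and taken modulo
continuous functions (Theorem~\ref{singular}).

For equal indices, the integers $\nu_i$ also give the codimension of the reachable set at the
critical time $\kappa$ (Corollary~\ref{codim}). For unequal indices this codimension can be
zero. Hence the clause of \cite[Theorem~1.1]{RSB} that excludes controllability at
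$T=\kappa_1$ needs a restriction (see Section~\ref{sec:ex}). We do not use that clause.

The closest earlier results are the control canonical forms for hyperbolic systems. They
begin with Russell \cite{Ru} and were developed in \cite{CW,Te,WR}; the case $r=1$ of
Theorem~\ref{main1} is of this kind. For several inputs, Ecklebe and Woittennek \cite{EW}
construct controller forms made of delay lines and integrators for transport equations coupled
at the boundary to an ordinary differential equation. Their method uses quasipolynomials, the
forms are not unique, and the input transformation may involve delays and predictions. Here
the kernels are arbitrary, the feedback is static, and the aim is a complete set of invariants.
Our notion of equivalence is the one used for hyperbolic systems by Hu and Olive
\cite[Definition~1.17]{HO}.

Several tools are borrowed. The parametrization of solutions by a free signal is the flatness
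approach to delay systems \cite{FM}. The reduction of degrees in Section~\ref{sec:equal} follows
the construction of minimal polynomial bases \cite{Fo} and of Wiener--Hopf partial indices
\cite{GK}, whose connection with finite-dimensional feedback is due to Fuhrmann and Willems
\cite{FW}. The operators $R_s$ below are variants of the continuous resultant of Gohberg and
Heinig \cite{GH}.

Section~\ref{sec:eq} fixes definitions and coordinates, and Section~\ref{sec:pw} introduces the
spaces of entire functions in which we work. The invariants are obtained in
Section~\ref{sec:nec}. Sections~\ref{sec:equal} and~\ref{sec:unequal} construct the
transformations and complete the proofs of Theorems~\ref{main1} and~\ref{main2}.
Section~\ref{sec:ex} contains two examples.

\section{Equivalent systems}\label{sec:eq}

A \emph{trajectory} of (\ref{sys}) on $[0,T]$ is a curve $t\mapsto z_t$, where
$z\in H^1(-1,T;\CC^n)$ satisfies (\ref{sys}) with some $u\in L_2(0,T;\CC^r)$. Since $B$ is
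injective, the trajectory determines the control.

For $\nu\in\ZZ$, let $H^\nu(a,b)$ be the space of restrictions to $(a,b)$ of distributions from
$H^\nu(\RR)$. The model $\cM(\tau,\nu)$ has state space $H^\nu(-\tau,0)$. Its trajectories on
$[0,T]$ are the curves $t\mapsto\xi_t=\xi(t+\cdot)|_{(-\tau,0)}$ with $\xi\in H^\nu(-\tau,T)$.
Direct sums are defined componentwise.

\begin{df}
Two systems are equivalent if there is a bounded invertible linear operator $S$ between their
state spaces such that, for every $T>0$, a curve $x(\cdot)$ is a trajectory of the first on
$[0,T]$ if and only if $Sx(\cdot)$ is a trajectory of the second.
\end{df}

A change of basis in $\CC^n$ is an equivalence and preserves the form of (\ref{feedback}).
By Brunovsk\'y's theorem we may therefore use coordinates $z_{i,j}$, $1\le i\le r$,
$1\le j\le\kappa_i$, in which $(A_{-1}z)_{i,j}=z_{i,j+1}$ and $(Bu)_{i,j}=0$ for $j<\kappa_i$.
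We call $z_{i,\kappa_i}$ the \emph{heads} and $z_{i,1}$ the \emph{tails}. The head rows of $B$
form an invertible matrix, so the head rows of (\ref{sys}) only determine $u$. The trajectories
are described by the remaining $n-r$ equations
\begin{equation}\label{chains}
\dot z_{i,j}(t)=\dot z_{i,j+1}(t-1)+(Lz_t)_{i,j},\qquad j<\kappa_i .
\end{equation}
Throughout, $\zeta=\e^{-\lambda}$ and $\zeta^a=\e^{-a\lambda}$. The characteristic matrix of
(\ref{chains}) is
$$
E(\lambda)=\lambda E_0(\lambda)-K(\lambda),\qquad (E_0c)_{i,j}=c_{i,j}-\zeta c_{i,j+1},
$$
where $K$ consists of the rows of $\widehat L$ with $j<\kappa_i$. Condition (\ref{hautus}) says
that $\rank E(\lambda)=n-r$ for all $\lambda$.

We shall use the following observation twice. A curve $t\mapsto\e^{\lambda t}x$ is a trajectory
of (\ref{sys}) if and only if $x=\e^{\lambda\cdot}c$ with $E(\lambda)c=0$. It is a trajectory of
a sum of $r$ models if and only if $x=\e^{\lambda\cdot}c$ with $c\in\CC^r$. Indeed, in both cases
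differentiation in $t$ gives $x'=\lambda x$ in the sense of distributions.

\section{Entire functions and the characteristic matrix}\label{sec:pw}

For $\tau\ge0$, let $\cP_\tau$ be the space of Laplace transforms of distributions supported in
$[0,\tau]$. By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Ho}, it consists of the
entire functions bounded by a polynomial in $|\lambda|$ times $w_\tau=\max(1,|\zeta|^\tau)$.
We write $f(D)$ for convolution with the distribution whose transform is $f$.

For $s\in\ZZ$, let $\cP^s_\tau$ be the Hilbert space of $f\in\cP_\tau$ with
$(1+|\lambda|)^{-s}f\in L_2(\ii\RR)$. These are the transforms of the elements of $H^{-s}(\RR)$
supported in $[0,\tau]$. Hence, for $\tau>0$, the spaces $\cP_\tau^s$ and $H^s(-\tau,0)$ are dual
under the bilinear pairing that extends $\langle f,\xi\rangle=(f(D)\xi)(0)$. In particular,
$\langle f,\e^{\lambda\cdot}\rangle=f(\lambda)$, and $L\mapsto\widehat L$ identifies $\fL$ with
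$(\cP^1_1)^{n\times n}$. The space $\cP_0^s$ consists of the polynomials of degree less than $s$.

The symbol $O_p$, $p=1,2$, denotes a scalar or matrix function that is bounded and
$p$-integrable on the imaginary axis outside some bounded interval. Thus $O_2O_2=O_1$, and every
$O_1$ is an $O_2$. The symbol $o(\cdot)$ refers to $|\lambda|\to\infty$.

\begin{lem}\label{pw}
Let $\tau>0$, $\sigma\ge0$ and $s,s'\in\ZZ$.
\begin{enumerate}
\item[\rm(a)] Multiplication by $\lambda-\mu$ maps $\cP^s_\tau$ isomorphically onto
$\{f\in\cP^{s+1}_\tau:f(\mu)=0\}$. It is thus a Fredholm operator of index $-1$.
\item[\rm(b)] If $f\in\cP_\tau^s$, then $f=o(|\lambda|^sw_\tau)$. A function $f\in\cP_\tau$ lies
in $\cP_\tau^s$ if and only if $f=\lambda^sO_2$.
\item[\rm(c)] Multiplication by $g\in\cP^{s'}_\sigma$ is a compact operator from $\cP^s_\tau$ to
$\cP^{s+s'}_{\tau+\sigma}$.
\end{enumerate}
\end{lem}
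\begin{proof}
Part (a) follows from the description of $\cP_\tau$ by growth. For $s=0$, part (b) is the
Riemann--Lebesgue lemma. For $s<0$ apply this case to $\lambda^{-s}f$. For $s>0$ write $f$ as
$\lambda^sf_0$ plus a polynomial of degree less than $s$, with $f_0\in\cP^0_\tau$. For (c), a
weakly null sequence in $\cP_\tau^s$ tends to zero pointwise and is locally bounded. The
contribution of large $|\lambda|$ to the norm of the product is uniformly small, because
$g=o(|\lambda|^{s'})$ on $\ii\RR$.
\end{proof}

Cutting $[0,m]$ into unit intervals and using $\cP^1_\tau=\lambda\cP^0_\tau+\CC$, we also obtain
\begin{equation}\label{cut}
\cP^0_m=\bigoplus_{j=0}^{m-1}\zeta^j\cP^0_1,\qquad
\cP^1_m=\sum_{j=0}^{m-1}\zeta^j\cP^1_1,\qquad m=1,2,\dots
\end{equation}

Let $E_+$ and $E_-$ be the square matrices obtained from $E$ by deleting the head columns and the
tail columns, respectively.

\begin{lem}\label{asym}
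For large $|\lambda|$,
$$
\begin{array}{lll}
\det E_+=\pm\lambda^{n-r}(1+o(1)),&\quad E_+^{-1}=O(|\lambda|^{-1})&\quad\text{if }\re\lambda\ge0,\\[1mm]
\det E_-=\pm(\lambda\zeta)^{n-r}(1+o(1)),&\quad E_-^{-1}=O(|\lambda\zeta|^{-1})&\quad\text{if }\re\lambda\le0 .
\end{array}
$$
The set $\fL_c$ is open in $\fL$.
\end{lem}
\begin{proof}
We have $K=o(|\lambda|w_1)$. So in the respective half-planes, $E_+/\lambda$ and
$-E_-/(\lambda\zeta)$ differ by $o(1)$ from bounded triangular matrices with unit diagonal.
This gives the estimates. A perturbation $L'$ of $L$ changes $K$ by at most a constant times
$\|L'-L\|(1+|\lambda|)w_1$. If it is small, full rank persists outside a fixed disc by these
estimates, and inside the disc by compactness.
\end{proof}

\section{Necessary conditions of equivalence}\label{sec:nec}

We first show that a sum of models determines its summands.

\begin{thm}\label{unique}
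If the finite sums $\bigoplus_i\cM(\tau_i,\nu_i)$ and $\bigoplus_j\cM(\tilde\tau_j,\tilde\nu_j)$
are equivalent, then the two lists of pairs coincide up to order.
\end{thm}
\begin{proof}
By the observation in Section~\ref{sec:eq},
$S(\e^{\lambda\cdot}c)=\e^{\lambda\cdot}M(\lambda)c$ with an invertible matrix $M(\lambda)$.
In particular the lists have the same length. The dual of $S$ acts on rows by $f\mapsto fM$.
Hence $M_{ji}$ is entire and multiplies $\cP^{\tilde\nu_j}_{\tilde\tau_j}$ boundedly into
$\cP^{\nu_i}_{\tau_i}$.

Order the pairs lexicographically and suppose that $(\tilde\tau_j,\tilde\nu_j)>(\tau_i,\nu_i)$.
Then $\cP^{\tilde\nu_j-\nu_i}_{\tilde\tau_j-\tau_i}$ contains a function $\varphi\not\equiv0$.
By Lemma~\ref{pw}(c), multiplication by $\varphi M_{ji}$ is compact on
$\cP^{\tilde\nu_j}_{\tilde\tau_j}$. Its dual has the linearly independent eigenvectors
$\e^{\lambda\cdot}$, $\lambda\in\CC$, with eigenvalues $(\varphi M_{ji})(\lambda)$. By compactness
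these eigenvalues are nonzero for at most countably many $\lambda$, so $M_{ji}\equiv0$.

A nonzero term of $\det M(0)$ therefore matches the two lists so that
$(\tilde\tau_j,\tilde\nu_j)\le(\tau_i,\nu_i)$ for all matched pairs. The sorted lists then satisfy
the same inequalities term by term. Applying this to $S^{-1}$ gives the opposite inequalities.
\end{proof}

Now suppose that $k=\kappa_1$ is greater than $l=\kappa_r$. Put $\cI=\{i:\kappa_i=k\}$ and
$\cJ=\{i:\kappa_i=l\}$, and define a matrix function $\gamma$ by
$$
\gamma_{ii'}(\theta)=\sum_{d=0}^{l-1}A_2(\theta)_{(i,k-1-d),(i',l-d)},\qquad i\in\cI,\ i'\in\cJ .
$$
It describes an action of the shortest chains on the longest ones. If the kernels $A_2,A_3$
represent $L=0$, then $A_2'=A_3$. So $L$ determines $\gamma$ up to a continuous summand.

\begin{thm}\label{singular}
Let two systems of the form {\rm(\ref{sys})} have the same controllability indices, with
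$\kappa_1>\kappa_r$. If they are equivalent, there are invertible constant matrices $C_\cI,C_\cJ$
such that $\tilde\gamma C_\cJ-C_\cI\gamma$ coincides almost everywhere with a continuous function
on $[-1,0]$.
\end{thm}
\begin{proof}
\emph{Step 1: from heads to tails.} Let $Q_+$ and $Q_-$ be the meromorphic $n\times r$ solutions
of $EQ_\pm=0$ whose head rows and tail rows, respectively, form the identity matrix. By
Lemma~\ref{asym}, for large $|\lambda|$ with $\pm\re\lambda\ge0$, the matrix $Q_\pm$ is bounded and
its columns form a basis of $\ker E$. Let $\Theta$ consist of the tail rows of $Q_+$, so that
$Q_+=Q_-\Theta$.

For $c=Q_+a$, the equation $Ec=0$ gives
$$
c_{i,j}=\zeta^{\kappa_i-j}a_i+\sum_{m=j}^{\kappa_i-1}\zeta^{m-j}(\lambda^{-1}\widehat Lc)_{i,m}.
$$
We have $\lambda^{-1}\widehat L=\widehat A_2+O_1$, where
$\widehat A_2=\int_{-1}^0\e^{\lambda\theta}A_2(\theta)\dd\theta=O_2$. Thus
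$c_{i,j}=\zeta^{\kappa_i-j}a_i+O_2$. Substituting this back and taking $j=1$, we get
$$
\Theta=\Omega(I+\Gamma+O_1),\qquad \Omega=\diag(\zeta^{\kappa_i-1}),
$$
$$
\Gamma_{ii'}=\sum_{j<\kappa_i}\ \sum_{j'\le\kappa_{i'}}
\zeta^{j-\kappa_i+\kappa_{i'}-j'}(\widehat A_2)_{(i,j),(i',j')} .
$$
The function $\zeta^p\widehat A_2$ is the transform of $A_2(p-t)$, $p<t<p+1$. Collecting the terms
with $p=-1$, we see that the inverse transform of the block $\Gamma_{\cI\cJ}$ equals $\gamma(-1-t)$
on $(-1,0)$.

\emph{Step 2: the action of $S$.} The matrix $M$ defined by $M(\lambda)c=(S(\e^{\lambda\cdot}c))(0)$
is entire. For $c\in\ker E(\lambda)$ we have $S(\e^{\lambda\cdot}c)=\e^{\lambda\cdot}Mc$ with
$Mc\in\ker\tilde E(\lambda)$. Comparing norms gives $\|S^{-1}\|^{-1}|c|\le|Mc|\le\|S\|\,|c|$.

Let $U_+$ consist of the head rows of $MQ_+$, and $U_-$ of the tail rows of $MQ_-$. Then
$MQ_\pm=\tilde Q_\pm U_\pm$. Hence $U_\pm$ is meromorphic, and it is bounded together with its
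inverse for large $|\lambda|$ with $\pm\re\lambda\ge0$. The tail rows of $MQ_+$ give
$U_-\Theta=\tilde\Theta U_+$. For $V=\Omega^{-1}U_-\Omega$ this reads
$V(I+\Gamma+O_1)=(I+\tilde\Gamma+O_1)U_+$. It follows first that $V-U_+=O_2$, and then that
\begin{equation}\label{jump}
V-U_+=\tilde\Gamma U_+-U_+\Gamma+O_1 .
\end{equation}
The matrix $U_\pm$ has finitely many poles in its closed half-plane. Subtracting their principal
parts, we write
$$
U_\pm=H_\pm+(\lambda+1)^{-1}\alpha_\pm+O_1 ,
$$
where $\alpha_\pm$ is constant and $H_\pm$ is bounded and analytic for $\pm\re\lambda\ge0$. The
inverse transforms of $H_+$ and $H_-$ are supported in $[0,\infty)$ and $(-\infty,0]$, respectively.

\emph{Step 3: the leading part of $U_+$.} Let $\kappa_i\ge\kappa_{i'}$. Since $V-U_+=O_2$,
$$
(H_+)_{ii'}-\zeta^{\kappa_{i'}-\kappa_i}(H_-)_{ii'}\in L_2(\ii\RR).
$$
The inverse transforms of the two terms are supported in $[0,\infty)$ and
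$(-\infty,\kappa_{i'}-\kappa_i]$. So the first is an $L_2$ function plus a distribution supported
at $0$, and that distribution vanishes if $\kappa_i>\kappa_{i'}$. As $H_+$ is bounded, it is in any
case a multiple of $\delta$.

Consequently, modulo $O_2$, the matrix $U_+$ is block triangular with constant diagonal blocks, one
for each value of $\kappa_i$. Then $\det U_+$ is the product of their determinants plus $O_2$.
Since $U_+^{-1}$ is bounded, all these blocks are invertible. Let $C_\cI$ and $C_\cJ$ be the blocks
for the values $k$ and $l$.

\emph{Step 4: the corner block.} In the rows $\cI$ of $U_+$, everything except $C_\cI$ is $O_2$.
In the columns $\cJ$, everything except $C_\cJ$ is $O_2$. So (\ref{jump}) gives
$$
\tilde\Gamma_{\cI\cJ}C_\cJ-C_\cI\Gamma_{\cI\cJ}
=(\zeta^{l-k}H_--H_+)_{\cI\cJ}+\frac{(\zeta^{l-k}\alpha_--\alpha_+)_{\cI\cJ}}{\lambda+1}+f,
\qquad f\in L_1(\ii\RR).
$$
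Take inverse transforms and restrict them to $(-1,0)$. The first term on the right contributes zero,
because $l-k\le-1$. The second contributes a multiple of $\e^{-t}$, and the third a function
continuous on $\RR$. By Step 1 the left side gives $(\tilde\gamma C_\cJ-C_\cI\gamma)(-1-t)$.
\end{proof}

\section{Sufficiency in the case of equal indices}\label{sec:equal}

In this section all $\kappa_i$ equal $\kappa\ge2$, so $n=\kappa r$. We group the coordinates into
blocks $z^j=(z_{1,j},\dots,z_{r,j})$, $1\le j\le\kappa$, and use the same superscripts for block rows
of matrices. Let $N_0$ be the $n\times r$ matrix with $N_0^j=\zeta^{\kappa-j}I$. Its columns span
$\ker E_0$. Consider the operators
$$
R_s:(\cP^s_{\kappa-1})^n\to(\cP^{s+1}_\kappa)^{n-r},\qquad R_sW=EW,\qquad s\in\ZZ .
$$

\begin{lem}\label{resultant}
$R_s$ is a Fredholm operator of index $r(s+1)-n$. If $L\in\fL_c$, it is onto for all large $s$.
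\end{lem}
\begin{proof}
The matrix $E_0$ maps $\CC^n$-valued polynomials in $\zeta$ of degree at most $\kappa-2$ to
$\CC^{n-r}$-valued polynomials of degree at most $\kappa-1$. This map is injective, because $E_0W=0$
implies $W^j=\zeta^{\kappa-j}W^\kappa$, and the case $j=1$ forces $W^\kappa=0$. Both spaces have
dimension $n(\kappa-1)$. By (\ref{cut}), $E_0$ is therefore a bijection from $(\cP^0_{\kappa-1})^n$
onto $(\cP^0_\kappa)^{n-r}$.

Multiplication by $K$ is compact, so $R_0$ is Fredholm of index $-(n-r)$. The identity
$R_{s+1}\lambda=\lambda R_s$ shows that all $R_s$ are Fredholm and that the index grows by
$n-(n-r)=r$ at each step.

The annihilator of the range of $R_s$ is the finite-dimensional space
$$
Z_s=\{q\in H^{s+1}(-\kappa,0;\CC^{n-r}):\ E^{\mathrm T}(D)q=0\text{ on }(1-\kappa,0)\}.
$$
These spaces decrease, so they equal a fixed space $Z$ for large $s$. Differentiation maps $Z_{s+1}$
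into $Z_s$, hence $Z$ into itself. If $Z\ne0$, it contains a function $\e^{\mu\cdot}y$ with $y\ne0$.
Then $y^{\mathrm T}E(\mu)=0$, which is impossible for $L\in\fL_c$.
\end{proof}

\begin{df}
A frame of degrees $\nu\in\ZZ^r$ is a matrix $N\in\cP_{\kappa-1}^{n\times r}$ such that
$$
N=(N_0C+O_2)\Lambda,\qquad\Lambda=\diag(\lambda^{\nu_i-1}),
$$
for some invertible constant matrix $C$. We put $|\nu|=\nu_1+\dots+\nu_r$.
\end{df}

For large $m$ the entries of $\lambda^m(N\Lambda^{-1}-N_0C)$ lie in $\cP^m_{\kappa-1}$.
Lemma~\ref{pw}(b) thus gives
\begin{equation}\label{frameasym}
\begin{array}{ll}
N^\kappa=(C+o(1))\Lambda&\quad\text{for }\re\lambda\ge0,\\[1mm]
N^1=\zeta^{\kappa-1}(C+o(1))\Lambda&\quad\text{for }\re\lambda\le0 .
\end{array}
\end{equation}
We call a frame \emph{minimal} for $E$ if $EN=0$ and $|\nu|=n$.

\begin{lem}\label{minimal}
Let $L\in\fL_c$. A minimal frame exists, and every minimal frame has rank $r$ at all points of $\CC$.
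\end{lem}
\begin{proof}
Let $N$ be any frame with $EN=0$. Since $E$ has full rank everywhere, the $r\times r$ minors of $N$
equal, up to fixed signs, the complementary minors of $E$ multiplied by one entire function $\phi$.
The zeros of $\phi$ are the points where $\rank N<r$. In particular,
$$
\det N^\kappa=\pm\phi\det E_+,\qquad \det N^1=\pm\phi\det E_- .
$$
By Lemma~\ref{asym}, formula (\ref{frameasym}) and the equality $(\kappa-1)r=n-r$, the ratio
$|\phi|/|\lambda|^{|\nu|-n}$ tends to $|\det C|$ in both half-planes. Hence $\phi$ is a polynomial of
degree $|\nu|-n\ge0$. This proves the second assertion.

For large $s\ge0$, the entries of $E\lambda^sN_0=-\lambda^sKN_0$ lie in $\cP_\kappa^{s+1}$. By
Lemma~\ref{resultant} this matrix equals $EW$ for some $W\in(\cP^s_{\kappa-1})^{n\times r}$. So
$\lambda^sN_0-W$ is a frame annihilated by $E$. Among all such frames choose $N$ with the least $|\nu|$.

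Suppose that $|\nu|>n$. Then $\phi$ has a zero $\mu$, and $N(\mu)a=0$ for some $a\ne0$. Among the
indices with $a_j\ne0$ choose one with the largest $\nu_j$, and replace the $j$th column of $N$ by
$Na/(\lambda-\mu)$. If $c_i$ are the columns of $C$, the new column equals
$$
\lambda^{\nu_j-2}\Big(N_0\sum_{i:\,\nu_i=\nu_j}a_ic_i+O_2\Big).
$$
Since $a_j\ne0$, we obtain a frame annihilated by $E$ in which $\nu_j$ is lowered by one. This
contradicts the choice of $N$.
\end{proof}

Let $\cH_\nu$ be the space of rows $\cP^{\nu_1}_\kappa\times\dots\times\cP^{\nu_r}_\kappa$.

\begin{lem}\label{index}
For any frame $N$ of degrees $\nu$, the operator $\Psi_N:(\cP^1_1)^{1\times n}\to\cH_\nu$,
$\Psi_Np=pN$, is Fredholm of index $n-|\nu|$.
\end{lem}
\begin{proof}
By (\ref{cut}), the map $p\mapsto pN_0C$ is a bijection from $(\cP^0_1)^{1\times n}$ onto
$(\cP^0_\kappa)^{1\times r}$. It commutes with multiplication by $\lambda$, so between the
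corresponding spaces $\cP^1$ it has index $n-r$. For large $m$, the map
$p\mapsto pN\lambda^m\Lambda^{-1}$ into $(\cP_\kappa^{m+1})^{1\times r}$ is a compact perturbation of
$p\mapsto\lambda^mpN_0C$. Its index is therefore $n-(m+1)r$. It is the composition of $\Psi_N$ with
multiplication by $\lambda^m\Lambda^{-1}$, which has index $|\nu|-(m+1)r$.
\end{proof}

\begin{thm}\label{flat}
Let $L\in\fL_c$, and let $N$ be a minimal frame of degrees $\nu$. Then $\xi\mapsto N(D)\xi$ is an
equivalence between $\bigoplus_i\cM(\kappa,\nu_i)$ and {\rm(\ref{sys})}. Moreover, $\ker R_s$ consists
of the products $N\pi$, where $\pi$ is a polynomial column with $\deg\pi_i\le s-\nu_i$. Thus the
degrees can be found from
\begin{equation}\label{count}
\dim\ker R_s=\sum_{i=1}^r\max(s+1-\nu_i,0),\qquad s\in\ZZ .
\end{equation}
\end{thm}
\begin{proof}
For $T\ge0$, the convolution $N(D)$ defines a bounded operator
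$$
\Phi_T:\ \bigoplus_iH^{\nu_i}(-\kappa-T,0)\to H^1(-1-T,0;\CC^n).
$$
Its dual $\Phi_T'$ is the map $p\mapsto pN$ on $(\cP^1_{1+T})^{1\times n}$.

Suppose that $pN=0$. At each point the rows of $E$ form a basis of the left annihilator of $N$, so
$p=qE$ with an entire row $q$. By Lemma~\ref{asym}, $|q|\le\mathrm{const}\,|p|/(|\lambda|w_1)$ for
large $|\lambda|$. Hence the entries of $q$ lie in $\cP^0_T$. The converse is clear, and so
\begin{equation}\label{kernel}
\ker\Phi_T'=\{qE:\ q\in(\cP^0_T)^{1\times(n-r)}\}.
\end{equation}
For $T=0$ this kernel is zero. By Lemma~\ref{index}, $\Phi_0'=\Psi_N$ is then bijective, and $\Phi_0$
is an isomorphism of the state spaces.

Let $T>0$. A smooth partition of unity writes each element of $\prod_i\cP^{\nu_i}_{\kappa+T}$ as a
finite sum of terms $\zeta^tf$ with $0\le t\le T$ and $f\in\cH_\nu$. Hence $\Phi_T'$ is onto. So the
range of $\Phi_T$ is closed and equals the annihilator of (\ref{kernel}). This annihilator is the set
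of $z$ with $E(D)z=0$ on $(-T,0)$. After a shift of time, the solutions of (\ref{chains}) on $[0,T]$
are therefore exactly the functions $z=N(D)\xi$ with $\xi_i\in H^{\nu_i}(-\kappa,T)$. Since
$z_t=\Phi_0\xi_t$, the equivalence follows.

If $W\in\ker R_s$, then $W=N\pi$ with an entire column $\pi$. By (\ref{frameasym}) and
Lemma~\ref{pw}(b), $\Lambda\pi=o(|\lambda|^s)$ in both half-planes. So $\pi_i$ is a polynomial of
degree at most $s-\nu_i$, and it is zero if $s<\nu_i$. Conversely, such a product $N\pi$ is
$O(|\lambda|^{s-1})$ on $\ii\RR$ and lies in $\ker R_s$.
\end{proof}

It remains to realize prescribed degrees. We construct the frame first and recover the system from it.

\begin{lem}\label{realize}
If $\nu\in\ZZ^r$ and $|\nu|=n$, there is a frame $N$ of degrees $\nu$ with $\Psi_N$ bijective.
\end{lem}
\begin{proof}
Fix an integer $m\le\min(0,\nu_1,\dots,\nu_r)$. Choose monic polynomials $\rho_1,\rho_2$ of degree $1-m$
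with simple zeros, such that $\zeta=1$ at the zeros of $\rho_1$ and $\zeta=-1$ at those of $\rho_2$. Put
$$
\beta_1=\frac{1-\zeta}{\rho_1},\qquad\beta_2=\frac{1+\zeta}{\rho_2},\qquad
b=(\beta_1,\zeta\beta_1,\dots,\zeta^{\kappa-2}\beta_1,\beta_2)^{\mathrm T}.
$$
The entries of $b$ lie in $\cP_{\kappa-1}$. Their numerators form a basis of the polynomials in $\zeta$
of degree less than $\kappa$. So for a suitable invertible constant matrix $Q$, the matrix $N'$ with
blocks $(Qb)_jI$ is a frame of degrees $(m,\dots,m)$.

We claim that $\Psi_{N'}$ is onto. Let $f\in\cP^m_\kappa$. Then $\rho_2f\in\cP^1_\kappa$, and (\ref{cut})
gives
$$
\rho_2f=(1-\zeta)p+(1+\zeta)q,\qquad p\in\cP^1_{\kappa-1},\quad q\in\cP^1_1 .
$$
This identity forces $p$ to vanish at the zeros of $\rho_2$. Hence $f=(p\rho_1/\rho_2)\beta_1+q\beta_2$
with $p\rho_1/\rho_2\in\cP^1_{\kappa-1}$. By (\ref{cut}) again, $f$ is a combination of the entries of $b$
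with coefficients in $\cP_1^1$, which proves the claim.

By Lemma~\ref{index}, $\mathcal K=\ker\Psi_{N'}$ has dimension $d=n-rm=\sum_i(\nu_i-m)$. Choose distinct
points $\mu_1,\dots,\mu_d$ and vectors $v_j\in\CC^n$ such that $p\mapsto(p(\mu_j)v_j)_j$ maps $\mathcal K$
bijectively onto $\CC^d$. This can be done one point at a time, since a nonzero entire row has isolated
zeros. Split $\{1,\dots,d\}$ into sets $J_i$ of sizes $\nu_i-m$, and put
$$
N''=N'\diag\Big(\prod_{j\in J_i}(\lambda-\mu_j)\Big).
$$
This is a frame of degrees $\nu$. The operator $\Psi_{N''}$ has kernel $\mathcal K$, and its range is
$\{f\in\cH_\nu:f_i(\mu_j)=0\text{ for all }i\text{ and }j\in J_i\}$.

Since $\kappa>1$, evaluations at distinct points are linearly independent on $\cP^{m-1}_{\kappa-1}$. So
there is $W\in(\cP^{m-1}_{\kappa-1})^{n\times r}$ whose $i$th column equals $v_j$ at $\mu_j$ for $j\in J_i$.
Then $N=N''+\varepsilon W$ is a frame of degrees $\nu$, and $p\mapsto pW$ induces a bijection from
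$\mathcal K$ onto the cokernel of $\Psi_{N''}$. Splitting off this kernel and cokernel, we have
$$
\Psi_N=\begin{pmatrix}\Psi_1+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon\Psi_2\end{pmatrix}
$$
with invertible $\Psi_1,\Psi_2$. The Schur complement is $\varepsilon\Psi_2+O(\varepsilon^2)$, so $\Psi_N$
is bijective for small $\varepsilon\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
(a) This follows from Lemma~\ref{minimal} and Theorems~\ref{flat} and~\ref{unique}.

(b) The criterion follows from (a). Let two systems have minimal frames $N,\tilde N$ of the same degrees,
with leading coefficients $C,\tilde C$. The equivalence $S=\tilde\Phi_0\Phi_0^{-1}$ sends $z=N(D)\xi$ to
$\tilde z=\tilde N(D)\xi$. Put $G_0=\tilde CC^{-1}$. Then $\tilde N^j-G_0N^j=O_2\Lambda$ for each $j$. So
the rows of $\lambda(\tilde N^j-G_0N^j)$ and of $\lambda\zeta(\tilde N^j-G_0N^j)$ lie in $\cH_\nu$, and each
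has the form $pN$ with $p\in(\cP_1^1)^{1\times n}$. This means that
$$
\dot{\tilde z}^j(t)-G_0\dot z^j(t)\qquad\text{and}\qquad\dot{\tilde z}^j(t-1)-G_0\dot z^j(t-1)
$$
are bounded linear functions of $z_t$. So is $\tilde L\tilde z_t=\tilde LSz_t$. Comparing the head rows of
the two systems, we obtain (\ref{feedback}) with $G=(\tilde B^\kappa)^{-1}G_0B^\kappa$.

(c) Take $N$ from Lemma~\ref{realize}. Since $E_0N_0=0$, the rows of $\lambda E_0N$ lie in $\cH_\nu$. Hence
$\lambda E_0N=KN$ for some $K\in(\cP^1_1)^{(n-r)\times n}$. Completing $K$ by zero head rows defines $L\in\fL$
with $EN=0$.

Suppose that $yE(\mu)=0$ for a constant row $y$. Then $p=yE/(\lambda-\mu)$ has entries in $\cP_1^1$ and
$pN=0$. Injectivity of $\Psi_N$ gives $yE\equiv0$, so $y=0$ by Lemma~\ref{asym}. Thus $L\in\fL_c$, and $N$ is
a minimal frame of the prescribed degrees.

(d) The operator $R_{\kappa-1}$ has index zero. If it is bijective, then $L\in\fL_c$, because a relation
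$yE(\mu)=0$ with $y\ne0$ would give a nonzero functional $f\mapsto yf(\mu)$ vanishing on its range. For
$L\in\fL_c$, formula (\ref{count}) shows that $R_{\kappa-1}$ is injective exactly when all $\nu_i\ge\kappa$.
Since $|\nu|=\kappa r$, this means that all $\nu_i=\kappa$.

So the set in (d) is the set of $L$ for which $R_{\kappa-1}$ is invertible. It is open, and by (c) it contains
some $L_0$. Along any complex line $L_0+t(L-L_0)$, the operator $R_{\kappa-1}$ is an invertible operator plus
$t$ times a compact one. It is invertible outside a discrete set of $t$, which proves density.

Finally, an exactly controllable single-input system of dimension $m$ is equivalent to $\cM(m,m)$. This is (a)
for $m\ge2$ and is trivial for $m=1$. Such systems of dimension $\kappa$ exist by (c). The last assertion now
follows from Theorem~\ref{unique}.
\end{proof}

\begin{cor}\label{codim}
Let all controllability indices equal $\kappa\ge2$, and let $L\in\fL_c$. Then $\mathcal R_\kappa$ is closed
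and has codimension $\sum_i\max(\nu_i,0)$ in $X$. If $r\ge2$, every integer not less than $n$ occurs as this
codimension.
\end{cor}
\begin{proof}
In $\cM(\kappa,\nu_i)$, the states reached from zero at time $\kappa$ correspond to the restrictions to
$(0,\kappa)$ of those $\xi\in H^{\nu_i}(-\kappa,\kappa)$ that vanish on $(-\kappa,0)$. For $\nu_i>0$ they are
described by the conditions $\xi^{(j)}(0)=0$, $0\le j<\nu_i$. For $\nu_i\le0$ there is no condition: each element
of $H^{\nu_i}(0,\kappa)$ is the derivative of order $-\nu_i$ of an $L_2$ function, which we may extend by zero.
The last assertion follows from Theorem~\ref{main1}(c) applied to the lists $(n+d,0,\dots,0,-d)$, $d\ge0$.
\end{proof}

\section{Sufficient conditions: the case of unequal indices}\label{sec:unequal}

Let $k=\kappa_1>l=\kappa_r$. For $g\in L_2(0,1)$ put $\check g(\lambda)=\int_0^1g(s)\e^{\lambda s}\dd s$, so that
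$\check g(D)y(t)=\int_0^1g(s)y(t+s)\dd s$. Write $x=z_{1,k}$ and $y=z_{r,l}$, and set
$$
\eta_j=z_{1,j}\quad(j<k),\qquad\eta_k=x+\check g(D)y .
$$
Let $\Sigma_g$ be the system (\ref{sys}) in which the head rows of $L$ vanish and the equations (\ref{chains}) are
\begin{equation}\label{family}
\begin{array}{rcll}
\dot\eta_j(t)+\eta_j(t)&=&\dot\eta_{j+1}(t-1),&\quad j<k,\\[1mm]
\dot z_{i,j}(t)+z_{i,j}(t)&=&\dot z_{i,j+1}(t-1),&\quad i\ge2,\ j<\kappa_i .
\end{array}
\end{equation}
For $g=0$ the minors $\det E_+=\pm(\lambda+1)^{n-r}$ and $\det E_-=\pm(\lambda\zeta)^{n-r}$ have no common zero.
For general $g$, the matrix $E$ is multiplied on the right by an entire matrix of determinant $1$. So every
$\Sigma_g$ satisfies (\ref{hautus}).

The only nonzero entry of $\gamma$ is $\gamma_{1r}(\theta)=g(1+\theta)$. Theorem~\ref{singular} therefore gives
\begin{equation}\label{line}
\Sigma_f\text{ is equivalent to }\Sigma_g\quad\Longrightarrow\quad f\in\CC g+C[0,1].
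\end{equation}
In the other direction, a jump of the kernel allows us to remove certain smooth perturbations. Let $\mathfrak G$
be the set of $g\in L_2(0,1)$ that equal $1$ on $(\frac14,\frac12)$ and $0$ on $(\frac12,1)$. We identify it with
$L_2(0,\frac14)$ by restriction.

\begin{thm}\label{smooth}
If $f,g\in\mathfrak G$ and $\varphi=g-f\in C_c^\infty(0,\frac14)$, then $\Sigma_g$ and $\Sigma_f$ are related by a
feedback transformation.
\end{thm}
\begin{proof}
The function $h=\lambda^2\zeta\check\varphi$ is the transform of a smooth function supported in $(\frac34,1)$.
For a solution $z\in H^1_{\rm loc}(\RR;\CC^n)$ of (\ref{family}) on the whole line, define $\tilde z$ by
\begin{equation}\label{transf}
\tilde z_{r,j}=z_{r,j}+h(D)\eta_{k-l+j}\quad(1\le j\le l),\qquad\tilde x=\eta_k-\check f(D)\tilde y ,
\end{equation}
and leave the other components unchanged. The functions $\eta_j$ formed from $\tilde z$ and $f$ coincide with
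those formed from $z$ and $g$. All chains in (\ref{family}) obey the same recurrence, so $\tilde z$ is a solution
of $\Sigma_f$. Exchanging $f$ and $g$ replaces $h$ by $-h$ and gives the inverse map. We must show that this
correspondence acts on states.

\emph{The map is causal.} From (\ref{transf}),
$$
\tilde y=y+h(D)x+(h\check g)(D)y,\qquad
\tilde x=x-(\check fh)(D)x+(\check\varphi-\check fh\check g)(D)y .
$$
The functions $h\check g$ and $\check fh$ are transforms of smooth functions supported in $(\frac14,1)$. Next,
$\lambda\zeta^{1/2}\check g$ is the transform of the derivative of $g(\frac12-t)$, where $g$ is extended by zero.
Since $g\in\mathfrak G$, this derivative is $\delta$ plus a distribution supported in $[\frac14,\frac12]$. The same
holds for $f$. Hence
$$
\check\varphi-\check fh\check g=\check\varphi\,\big[1-(\lambda\zeta^{1/2}\check f)(\lambda\zeta^{1/2}\check g)\big]
$$
is the transform of a smooth function supported in $(-\frac14,0)+[\frac14,1]=(0,1)$. Altogether
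$\tilde z=z+\omega*z$, with a smooth matrix function $\omega$ supported in $[0,1]$.

\emph{If $z_0=0$, then $\tilde z_0=0$.} In this case $z=z^++z^-$, where $z^+$ vanishes on $(-\infty,0]$ and $z^-$
vanishes on $[-1,\infty)$. Both parts are solutions, because the equation at time $t$ involves only the interval
$[t-1,t]$. By causality, the image of $z^+$ vanishes on $(-\infty,0]$.

For $z^-$, all $\eta_j$ vanish on $[-1,\infty)$. Then (\ref{family}) shows that $\eta_j$ vanishes on $[-2,\infty)$
for $j\ge2$. Since $k>l$, only these $\eta_j$ occur in (\ref{transf}). So the components $\tilde z_{r,j}$ of the
image of $z^-$ vanish on $[-1,\infty)$, and then so does $\tilde x$.

\emph{Construction of $S$.} Every state, and every solution on $[0,T]$, extends to a solution on $\RR$. To extend
forward, keep the heads constant and solve (\ref{family}) on successive unit intervals. To extend backward, keep the
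tails constant and integrate (\ref{family}) for the delayed derivatives, treating the first chain last at each step.
This extension is linear and bounded into $H^1$ of every bounded interval.

Therefore $Sz_0=\tilde z_0$ defines a bounded operator on $X$, and the inverse correspondence defines its inverse.
The map (\ref{transf}) commutes with translations, so $Sz_t=\tilde z_t$ for all $t$. Thus $S$ is an equivalence.
Since $\omega$ is smooth, $S-I$ is bounded from $X$ to $C^1([-1,0];\CC^n)$. So the derivatives of $\tilde z-z$ at $t$
and at $t-1$ are bounded linear functions of $z_t$. Subtracting the two equations (\ref{sys}) gives $\tilde u=u+Fz_t$.
\end{proof}

We use two facts about Baire category. First, the range of a bounded operator between Banach spaces is either the
whole space or meagre; this is part of the open mapping theorem. Second, a Borel subset of a Banach space that is
invariant under translations by a dense subspace is meagre or has meagre complement. This is a case of the
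topological zero-one law \cite[Theorem~8.46]{Ke}.

\medskip
\begin{proof}[Proof of Theorem~\ref{main2}]
The set $\fL_c$ is open by Lemma~\ref{asym}, and it contains the operators of all $\Sigma_g$.

(a) By (\ref{line}), the indicator functions of the intervals $(0,\sigma)$, $0<\sigma<1$, give pairwise inequivalent
systems. Now fix $L$, and let $Z$ be the sum of $C[-1,0]$ and the span of the entries of $\gamma$. This is a Banach
space continuously and properly embedded in $L_2(-1,0)$. By Theorem~\ref{singular}, the class of $L$ is contained in
the proper subspace $\{\tilde L:\tilde\gamma_{1r}\in Z\}$ of $\fL$. This subspace is a continuous linear image of the
Banach space of pairs $(\tilde A_2,\tilde A_3)$ with $\tilde\gamma_{1r}\in Z$. It is therefore meagre.

(b) The operator $L$ of $\Sigma_g$ depends continuously on $g$, so the given map induces a Borel map $\chi$ on
$\mathfrak G$. By Theorem~\ref{smooth}, $\chi$ is invariant under translations by the dense subspace
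$C_c^\infty(0,\frac14)$. For each set $U$ in a countable base of the target space, either $\chi^{-1}(U)$ or its
complement is meagre. Outside the union of these meagre sets, $\chi$ is constant.

On the other hand, (\ref{line}) places the class of $g$ in $\mathfrak G$ inside $\CC g+C[0,\frac14]$, which is meagre
in $L_2(0,\frac14)$. By Baire's theorem, the set on which $\chi$ is constant meets uncountably many classes.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Equal indices.} Fix an integer $d\ge0$, put $a(s)=\sum_{j=1}^d\e^{2\pi\ii js}$, and consider
$$
\begin{array}{ll}
\displaystyle\dot x_1(t)=\dot x_2(t-1)+\int_0^1a(s)(\dot x_1-\dot x_2)(t-s)\dd s+y_2(t),&\quad\dot x_2=u_1,\\[3mm]
\dot y_1(t)=\dot y_2(t-1)-y_1(t),&\quad\dot y_2=u_2 .
\end{array}
$$
Here $n=4$ and $r=\kappa=2$. In the variables $(x_1,x_2,y_1,y_2)$,
$$
E=\begin{pmatrix}\lambda(1-\widehat a)&-\lambda(\zeta-\widehat a)&0&-1\\0&0&\lambda+1&-\lambda\zeta\end{pmatrix},
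\qquad\widehat a=\int_0^1a(s)\e^{-\lambda s}\dd s .
$$
The last two columns are independent for $\lambda\ne-1$. At $\lambda=-1$ the sum of the first two columns is independent
of the last one. So the system is exactly controllable.

The value $\widehat a(2\pi\ii j)$ is $1$ for $1\le j\le d$ and $0$ for all other integers $j$. Hence
$$
W=(\zeta-\widehat a,\ 1-\widehat a,\ 0,\ 0)^{\mathrm T}\Big/\prod_{j=1}^d(\lambda-2\pi\ii j)
$$
is entire, has no zeros, and lies in $\ker R_{1-d}$. Since $\nu_1\ge2$, Theorem~\ref{flat} shows that $W$ is a polynomial
multiple of the second column of a minimal frame. The polynomial has no zeros, so it is constant. Comparing the growth
on $\ii\RR$, we find
$$
(\nu_1,\nu_2)=(3+d,\ 1-d).
$$
These systems thus represent all the classes with $r=\kappa=2$ other than the generic one. Even for $d=0$, where there
is no distributed term, the system cannot be decoupled. For $d\ge2$, Theorem~\ref{unique} shows that it is not equivalent
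to any sum of delay lines followed by integrators.

\medskip
\emph{Unequal indices.} For $(\kappa_1,\kappa_2)=(2,1)$, let $g$ be the indicator function of $(0,\sigma)$. Then
$\Sigma_g$ reads
$$
\dot x_1(t)+x_1(t)=\dot x_2(t-1)+y(t-1+\sigma)-y(t-1),\qquad\dot x_2=u_1,\qquad\dot y=u_2 .
$$
For $0<\sigma<1$ these systems have the same pair $(A_{-1},B)$ and the same spectrum, and no two of them are equivalent.

For $\sigma=1$ the system is exactly controllable at the critical time $\kappa_1=2$ itself. Start from zero and prescribe
$(x_1,x_2,y)$ on $[1,2]$. The first equation on $(1,2)$ then expresses $\dot x_2$ on $(0,1)$ as $y$ plus a known function.
So the required value of $x_2(1)$ fixes $\int_0^1y(t)\dd t$. On $(0,1)$ the same equation is $\dot x_1+x_1=y$, and the
required value of $x_1(1)$ fixes $\int_0^1\e^{t}y(t)\dd t$. There is $y\in H^1(0,1)$ with these two moments, with $y(0)=0$
and with the prescribed value $y(1)$. Hence $\mathcal R_2=X$.

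The assertion of \cite[Theorem~1.1]{RSB} that controllability fails at $T=\kappa_1$ is therefore not valid for all pairs.
For equal indices $\kappa\ge2$ it is confirmed by Corollary~\ref{codim}.

\subsection*{Conclusion}

When the controllability indices of $(A_{-1},B)$ are equal, feedback and a change of state reduce the delay operator of
an exactly controllable system (\ref{sys}) to $r$ integers, which form a complete invariant. When the indices differ, the
singularities of the coupling from the shortest chains to the longest ones survive every equivalence, and no Borel
classification exists. The latter argument uses discontinuous kernels. It leaves open the classification of systems with
unequal indices and smooth kernels.

\end{document}
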